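# Quadratic error of the conditional quantile from the distances between curves, with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional quantile when responses are missing at random and the functional covariates are available only through their pairwise distances. The conditional distribution and density have smoothness $1<s\le2$ in the covariate, the density and the response probability are bounded below, and the quadratic error is averaged over a new curve. For curves in the unit ball of $L^p$ with small ball probabilities at least of order $h^q$, the minimax error has order $n^{-2r/(2r+q)}$, up to logarithms in three critical cases. If $1<p\le2$, then
$$r=\max\{1,\min(s,\ (p+q)/2,\ 1+q-q/p)\},$$
and the estimator is explicit. If $p=1$ or $p>2$, then $r=1$, so the kernel rate cannot be improved from distances. For $2<p<\infty$ it can be improved from the curves themselves. For exponentially small balls we find the rate in every $L^p$, and we characterize the separable Banach spaces in which sufficiently accurate distances improve on the kernel rate.

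**M.S.C. 2010:** Primary: 62G05, 62G08, 62G20. Secondary: 62C20, 46B85.

**Key words:** conditional quantile; distance-based local linear estimation; functional variable; minimax quadratic error; missing at random.

## 1 Introduction

Nonparametric functional statistics, as developed by Ferraty and Vieu [10], places the covariate in a semi-metric space. Kernel estimators need nothing more than the distances. For a Lipschitz target their quadratic error is of order $h^2+1/(n\phi(h))$, where $\phi(h)$ is the probability of a ball of radius $h$.

For a real covariate, local linear fitting replaces $h^2$ by $h^4$ (Fan [8]). Barrientos-Marin et al. [2] carried the method to semi-metric spaces by means of locating functions, and Rachdi et al. [21] studied its quadratic error for the conditional density. Bouabsa [5] considered the conditional quantile with responses missing at random. That paper states an expansion containing $h^4+1/(n\phi(h))$ and concludes in favor of the local linear method. These expansions are pointwise, and they rest on conditions that tie the locating functions to the unknown law of the data. Boj et al. [4] proposed a local linear fit computed from the distance matrix, through a Euclidean configuration of the sample.

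Other results on second or higher order bias use the inner product of a Hilbert space: see Baíllo and Grané [1], Berlinet et al. [3], Lin and Yao [15], Ferraty and Nagy [9] and Jirak et al. [12]. For optimal rates we refer to Kpotufe [13], Mas [17], Chagny and Roche [7] and Meister [19]. Meister treats metric spaces with smoothness at most one, and points to the lack of algebraic structure as the obstacle to going further.

This leaves a basic question. *Do the distances contain enough information to improve on the kernel rate?* We answer it for all $L^p$ distances, allowing any function of the whole distance matrix as an estimator. Suppose that $\phi(h)\asymp h^q$ and that hypotheses (H1)–(H4) below hold.

- The kernel exponent can be improved exactly when $1<p\le2$ and $q>2-p$.
- For smoothness two, the exponent $4/(4+q)$ given by $h^4+1/(n\phi(h))$ is attained exactly when $1<p\le2$ and $q\ge p/(p-1)$.

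Several tools are borrowed. Schoenberg [22] showed that $\|x-z\|_p^{p/2}$ is a Hilbert distance for $p\le2$. This property, negative type, also underlies distance covariance (Lyons [16]). Our example for $p>2$ is built on its classical failure in that range (see [14]). Putting the new point in the smoother with a zero response comes from Vovk [24] and Forster and Warmuth [11]. The exponent $1+q-q/p$ corresponds to the entropy of convex hulls found by Carl et al. [6], and the lower bounds use Assouad's scheme (see [23]). The new steps are to measure how much of the linear structure of $L^p$ survives in the distances, and to construct isometric families of designs showing that this measure is sharp.

Section 2 gives the model and the estimator. Section 3 contains the results and their proofs. Examples are in Section 4 and conclusions in Section 5.

## 2 Model estimation

### 2.1 The model and the hypotheses

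Let $E$ be a separable real Banach space with closed unit ball $\mathcal B$, and put $d(x,z)=\|x-z\|$. We write $L^p$ for $L^p[0,1]$ if $1\le p<\infty$, and for $C[0,1]$ if $p=\infty$. The conjugate exponent is $p'$.

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)\in E\times\mathbb R\times\{0,1\}$. The response $Y_i$ is observed when $\delta_i=1$. Let $X_0$ be an independent curve with the law $\mu$ of $X$. We denote by $F^x$ and $f^x$ the conditional distribution function and density of $Y$. For a fixed $\alpha\in(0,1)$,
$$t_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\}.$$

Fix $1<s\le2$. The class $\mathcal C^s(L)$ consists of the Fréchet differentiable $g:E\to\mathbb R$ such that
$$|g(x)|\le L,\qquad \|g'(x)\|\le L,\qquad \|g'(x)-g'(z)\|\le L\|x-z\|^{s-1}\qquad(x,z\in\mathcal B).$$

**(H1)** $\mu(\mathcal B)=1$, and $\phi_x(h):=\mu\{z:d(x,z)\le h\}\ge\phi(h)$ for all $x\in\operatorname{supp}\mu$ and $0<h\le1$. Here $\phi(h)=c_0h^q$ (the *fractal case*) or $\phi(h)=c_0\exp(-h^{-\gamma})$ (the *exponential case*), with $q,\gamma>0$ and $0<c_0\le1$.

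**(H2)** The maps $x\mapsto F^x(y)$ and $x\mapsto f^x(y)$ belong to $\mathcal C^s(L)$ for all $|y|\le1$.

**(H3)** For $x\in\mathcal B$, we have $|t_\alpha(x)|\le1$ and $f^x\ge\lambda>0$ on $[-1,1]$.

**(H4)** $\mathbb P(\delta=1\mid X,Y)=P(X)\ge P_0>0$.

An estimator $\widehat t_\alpha$ is *distance-based* if it is a Borel function of
$$\big(d(X_i,X_k)\big)_{0\le i,k\le n},\qquad(\delta_i,\delta_iY_i)_{1\le i\le n},$$
and possibly of an independent random variable. We study
$$\mathcal R_n=\inf_{\widehat t_\alpha}\ \sup\ \mathbb E\big[\widehat t_\alpha-t_\alpha(X_0)\big]^2,\tag{2.1}$$
where the infimum is over distance-based estimators and the supremum is over the laws satisfying (H1)–(H4).

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. Throughout, we assume $L\ge2$ and $\lambda\le\Phi'(2+|z_\alpha|)$. By the chain rule, (H2)–(H4) then hold in the model
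$$Y=g(X)+Z-z_\alpha,\qquad g\in\mathcal C^s(1),\qquad\delta\equiv1,\tag{2.2}$$
where $Z\sim N(0,1)$ is independent of $X$. In this model $t_\alpha=g$. The letters $c,C$ denote positive constants depending only on $E$ and the fixed parameters above.

**Remark 2.1.** Hypothesis (H1) is the usual concentration condition, with no symmetry or manifold structure. As in [5], regularity is imposed on both the conditional distribution and its density. Hypothesis (H3) makes the inversion stable. Neither $\mu$ nor $P$ is known, and $P$ need not be continuous. The estimator of [5] is distance-based whenever its locating functions are computed from the distances.

### 2.2 The estimator

Let $I=\{0\}\cup\{i\ge1:\delta_i=1\}$ and $m=|I|$. We order $I$ by independent uniform labels and use this order to break all ties. A *smoother* is a Borel rule that assigns to the ordered curves $(X_i)_{i\in I}$ a symmetric matrix $H$ with $0\preceq H\preceq\mathrm{Id}$. It gives
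$$\widehat F(y)=\sum_{i\in I\setminus\{0\}}H_{0i}\mathbf 1\{Y_i\le y\},\qquad \widehat t_\alpha=\inf\{y\in[-1,1]:\widehat F(y)\ge\alpha\},\tag{2.3}$$
with $\inf\emptyset=1$.

Choose an integer $J\ge0$, and put $h_j=2^{-j}$, $M_j=1/\phi(h_j)$ and $h=h_J$. For $0\le j\le J$, form a set $S_j$ by going through the curves and keeping each one that is farther than $2h_j$ from all those already kept. The balls of radius $h_j$ about these curves are disjoint, so $|S_j|\le M_j$. Also $|S_0|=1$.

Let $\bar X_i=z_J(i)$ be the element of $S_J$ nearest to $X_i$. For $j<J$, let $z_j(i)$ be the element of $S_j$ nearest to $z_{j+1}(i)$. Then
$$d(X_i,\bar X_i)\le2h,\qquad d(z_j(i),z_{j-1}(i))\le4h_j.\tag{2.4}$$
A *cell of level $j$* is a nonempty fibre of $i\mapsto z_j(i)$, and its *centre* is the common value. The cells are nested. The local constant smoother is the orthogonal projection $\Pi$ onto the vectors that are constant on the cells of level $J$.

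For $E=L^p$ with $1<p\le2$, we add slopes at every level. Put
$$\Gamma_{ik}=\tfrac12\big[d^p(X_i,\bar X_k)+d^p(\bar X_i,X_k)-d^p(X_i,X_k)-d^p(\bar X_i,\bar X_k)\big].$$
Given a tuning parameter $N\ge M_J$, set
$$U_j=hN^{1/p}+\sum_{l=j+1}^Jh_lM_l^{1/p},\qquad b_j=h_j^{s-1}M_j^{1/p'}U_j^{1-p/2},\qquad b=\sum_{j=0}^Jb_j,$$
$$K_{ik}=\frac{N\,\Gamma_{ik}}{m\,h^p\,b}\sum_{j=0}^Jb_j\mathbf 1\{z_j(i)=z_j(k)\},\qquad \widetilde K=(\mathrm{Id}-\Pi)K(\mathrm{Id}-\Pi).$$
Our smoother is
$$H=\Pi+\widetilde K(\mathrm{Id}+\widetilde K)^{-1}.\tag{2.5}$$
It uses the curves only through their distances. For $p=2$ we have $\Gamma_{ik}=\langle X_i-\bar X_i,X_k-\bar X_k\rangle$, so (2.5) is a penalized local linear fit in which nearby cells share part of their slope.

## 3 Results

We state the main results and deduce them from Lemmas 3.5–3.12, which are proved afterwards.

### 3.1 Main results: the minimax quadratic error

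**Theorem 3.1.** *Let $E=L^p$ and assume (H1)–(H4) in the fractal case. Put*
$$r_*=\min\Big\{\frac{p+q}2,\ 1+\frac q{p'}\Big\},\qquad r=\begin{cases}\max\{1,\min(s,r_*)\},&1<p\le2,\\ 1,&p=1\ \text{or}\ 2<p\le\infty.\end{cases}$$
*Call the parameters critical if $1<p\le2$ and at least one of $q=2-p$, $q=p$, $s=r_*$ holds. For noncritical parameters,*
$$\mathcal R_n\asymp n^{-2r/(2r+q)}.$$
*For critical parameters, $c/\log n\le n^{2r/(2r+q)}\mathcal R_n\le C(\log n)^3$ for large $n$.*

*The upper bounds are attained by (2.3), with $H=\Pi$ if $r=1$ and with (2.5) otherwise. The lower bounds already hold in model (2.2) for laws with $\phi_x(h)\asymp h^q$, and with linear $t_\alpha$ if $r<s$.*

*Proof.* Take $h\asymp n^{-1/(2r+q)}$. By (2.4), the smoother $\Pi$ satisfies the hypothesis of Lemma 3.5 with $V=M_J$ and $\varepsilon=2h$. This gives the upper bound when $r=1$.

If $r>1$, apply Lemma 3.7 with $N=M_J$. We have $U_j\le C\sum_{l=j}^Jh_l^{1-q/p}$. This is at most $Ch_j^{1-q/p}$ if $q<p$, and at most $Ch^{1-q/p}$ if $q>p$. The identity
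$$1+\frac q{p'}-\frac{p+q}2=\Big(1-\frac p2\Big)\Big(1-\frac qp\Big)$$
then gives, in both cases,
$$h^{p/2}N^{-1/2}b_j\le Ch_j^s(h/h_j)^{r_*}.$$
For $q=p$ there is an extra factor $(J+1)^{1-p/2}$. The sum over $j$ is at most $Ch^{\min(s,r_*)}$, with an extra factor $J+1$ if $s=r_*$. Lemma 3.5 yields the upper bounds.

For the lower bounds, choose $k$ with $h:=2^{-k/q}\asymp n^{-1/(2r+q)}$, so that $2^k/n\asymp h^{2r}$. When $1<p\le2$,
$$r=\min\big\{s,\ 1+q/p',\ \max(1,(p+q)/2)\big\}.$$
Hence, for every $p$, one of the constructions of Lemma 3.11 has $\eta\ge ch^r$. The only exception is $1<p<2$ with $q=2-p$, where $\eta\ge ch^r/\sqrt k$. Lemma 3.10 concludes the proof. □

**Theorem 3.2.** *Let $E=L^p$ and assume (H1)–(H4) in the exponential case. Then*
$$\mathcal R_n\asymp\begin{cases}(\log n)^{-2s/\gamma},&1<p\le2,\\ (\log n)^{-2/\gamma},&p=1\ \text{or}\ 2<p\le\infty.\end{cases}$$

*Proof.* Take the largest $J$ with $h_J^{-\gamma}\le\frac14\log n$. Then $h\asymp(\log n)^{-1/\gamma}$ and $M_J\le n^{1/4}/c_0$. By Lemma 3.5, the smoother $\Pi$ gives the error $O(h^2)$.

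For $1<p\le2$, use Lemma 3.7 with $N=\sqrt n$. Since $U_j\le CN^{1/p}$, it gives $\varepsilon\le Ch^s+C(M_J/N)^{1/p'}\le Ch^s$. The lower bounds are in Lemma 3.12. □

The threshold at $p=2$ has a geometric explanation that applies to any norm.

**Definition.** The space $E$ *splits simplices* if there is $a>0$ with the following property. For all $k\ge1$ and $\tau>0$, there are $2k$ points $y_1^\pm,\dots,y_k^\pm$ with mutual distances in $[1,1+\tau]$, and a linear functional $g$ with $\|g\|\le1$, such that
$$g(y_v^+)-g(y_w^-)\ge a\qquad\text{for all }v,w.$$
It does so *exactly* if this also holds with $\tau=0$.

The spaces $L^1$ and $C[0,1]$ split simplices exactly. They contain $\ell_1$ isometrically, and one can take halves of its unit vectors.

The same is true of $L^p$ for $2<p<\infty$. Let $R_v$ be the Rademacher functions. In the $\ell_p$-sum $L^p\oplus L^p\oplus\mathbb R\subset L^p$, put
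$$y_v^+=(R_v,0,a_p),\qquad y_v^-=(0,R_v,-a_p),\qquad(2a_p)^p=2^{p-1}-2>0.\tag{3.1}$$
Any two of these points satisfy $d^p=2^{p-1}$, and the last coordinate separates the two groups.

For general norms we allow a small error in the distances. Define $\mathcal R_n^\tau$ as in (2.1), except that the estimator receives the values $\tilde d(X_i,X_k)$. The supremum now also runs over all symmetric Borel functions $\tilde d$ with $\tilde d\le d\le(1+\tau)\tilde d$. Thus $\mathcal R_n^0=\mathcal R_n$, and $\mathcal R_n^\tau$ is nondecreasing in $\tau$.

**Theorem 3.3.** *Let $E$ be any separable Banach space and assume (H1)–(H4) in the exponential case.*

*(a) If $E$ splits simplices, then $\mathcal R_n^\tau\asymp(\log n)^{-2/\gamma}$, uniformly in $0<\tau\le1$. If it does so exactly, this also holds for $\tau=0$.*

*(b) Otherwise,*
$$\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\ (\log n)^{2/\gamma}\,\mathcal R_n^\tau=0.$$

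*Proof.* Take $h=(\frac14\log n)^{-1/\gamma}$. Lemmas 3.5 and 3.9 give the upper bound in (a), and Lemma 3.12 gives the lower bound. In case (b), Lemmas 3.5 and 3.9 bound the limit by $Ca^2$ for every small $a$, with $C$ independent of $a$. □

The last result identifies when the restriction to distances is responsible for a slower rate.

**Proposition 3.4.** *Assume the hypotheses of Theorem 3.1. Estimators that see the curves achieve a strictly better exponent than distance-based estimators if and only if*
$$2<p<\infty,\qquad\text{or}\qquad 1<p<2,\quad q<p,\quad s>(p+q)/2.$$

*Proof.* For $1<p<\infty$, put $\bar r=\min\{s,1+q/\max(p,p')\}$. Lemmas 3.5 and 3.8 give an estimator with error $O(n^{-2\bar r/(2\bar r+q)}\log^2n)$. In the listed cases $\bar r>r$.

In all other cases, construction (i) or (ii) of Lemma 3.11 has $\eta=h^r$. There the design does not depend on the signs, so Lemma 3.10 applies to every estimator. □

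### 3.2 Lemmas for the upper bounds

We write $|\cdot|_2$ for the Euclidean norm on $\mathbb R^m$. When a matrix acts on a function $g$, we identify $g$ with its vector of values at the $m$ curves.

**Lemma 3.5.** *Assume (H1)–(H4). Suppose that a smoother satisfies*
$$\operatorname{tr}H\le V,\qquad|(\mathrm{Id}-H)g|_2\le\varepsilon\sqrt m\quad\text{for all }g\in\mathcal C^s(1),\tag{3.2}$$
*for every $m$ and every family of $m$ points of $\operatorname{supp}\mu$. Then the quadratic error of (2.3) is at most $C(\varepsilon^2+V/n)$.*

*Proof.* Put $\Delta=\sup_{|y|\le1}|\widehat F(y)-F^{X_0}(y)|$. By (H3), $|\widehat t_\alpha-t_\alpha(X_0)|\le\Delta/\lambda$. This does not require $\widehat F$ to be monotone. With $F(y)=(F^{X_i}(y))_{i\in I}$,
$$\widehat F(y)-F^{X_0}(y)=\sum_{i\ne0}H_{0i}\big[\mathbf 1\{Y_i\le y\}-F^{X_i}(y)\big]-H_{00}F^{X_0}(y)-\big((\mathrm{Id}-H)F(y)\big)_0.$$

Condition on the curves, the indicators and the labels. By (H4), the $Y_i$ are then independent with distribution functions $F^{X_i}$. Symmetrize the first sum, arrange the $Y_i$ in increasing order, and apply Doob's inequality to the random signs. The expected square of its supremum is at most $16\sum_{i\ne0}H_{0i}^2$.

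Let $B_i=\sup_{|y|\le1}|((\mathrm{Id}-H)F(y))_i|$. Since $F^x(y)=F^x(-1)+\int_{-1}^yf^x$, Minkowski's inequality, (H2) and (3.2) give $|B|_2\le3L\varepsilon\sqrt m$. Therefore $\mathbb E\Delta^2\le\mathbb EW_0$, where
$$W_i=48\sum_{k\in I}H_{ik}^2+3B_i^2,\qquad\sum_{i\in I}W_i\le48V+27L^2m\varepsilon^2.$$

Attach to $X_0$ a fictitious indicator $\delta_0$ with success probability $P(X_0)$. Then $P_0\,\mathbb EW_0\le\mathbb E[\delta_0W_0]$. When $\delta_0=1$, the set $I$ equals $I^*=\{0\le i\le n:\delta_i=1\}$, which is defined symmetrically in the $n+1$ indices. Computing the $W_i$ from $I^*$ and using exchangeability,
$$\mathbb E[\delta_0W_0]=\frac1{n+1}\,\mathbb E\sum_{i\in I^*}W_i\le\frac{48V}{n+1}+27L^2\varepsilon^2.\qquad\square$$

The next lemma shows that a linear functional on $L^p$ remains linear in Schoenberg's embedding, as long as the curves stay inside an envelope.

**Lemma 3.6.** *Let $1<p\le2$. There is a map $\Psi$ from $L^p$ to a real Hilbert space such that $\|\Psi(x)-\Psi(z)\|^2=\|x-z\|_p^p$ and the following holds. For $g\in L^{p'}$, $z\in L^p$ and $0\le A\in L^p$, there is a vector $\theta$ with*
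$$\|\theta\|\le C\|g\|_{p'}\|A\|_p^{1-p/2}$$
*such that, for all $x,\bar x\in L^p$ with $|\bar x-z|\le A$ almost everywhere,*
$$\Big|\int g\,(x-\bar x)-\langle\theta,\Psi(x)-\Psi(\bar x)\rangle\Big|\le C\int|g|\,|x-\bar x|\,\mathbf 1\{|x-\bar x|>A\}.$$

*Proof.* For $p=2$, take $\Psi(x)=x$ and $\theta=g$. Let $p<2$, and regard $\mathcal H=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. For $u\in\mathbb R$, define $\psi(u)\in\mathcal H$ by
$$\psi(u)(\nu)=c_p(e^{\mathrm i\nu u}-1)|\nu|^{-(1+p)/2}.$$
By scaling, $c_p$ can be chosen so that $\|\psi(u)-\psi(u')\|^2=|u-u'|^p$. Set $\Psi(x)=\psi\circ x\in L^2([0,1];\mathcal H)$.

Fix a real $\chi\in C_c^\infty(\mathbb R)$ with $\chi(u)=u$ on $[-2,2]$, and write $\chi(u)=\int\widehat\chi(\nu)e^{\mathrm i\nu u}d\nu$. Put $\chi_a(u)=a\chi(u/a)$ for $a>0$, and $\chi_0=0$. For $w\in\mathbb R$, let $v_{a,w}\in\mathcal H$ be the complex conjugate of
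$$\nu\mapsto c_p^{-1}a^2\,\widehat\chi(a\nu)\,e^{-\mathrm i\nu w}\,|\nu|^{(1+p)/2}.$$
Fourier inversion and a change of variable give
$$\langle v_{a,w},\psi(u)-\psi(u')\rangle=\chi_a(u-w)-\chi_a(u'-w),\qquad\|v_{a,w}\|^2=Ca^{2-p}.$$

Take $\theta(t)=g(t)v_{A(t),z(t)}$. Since $2/p'+(2-p)/p=1$, Hölder's inequality gives
$$\|\theta\|^2=C\int g^2A^{2-p}\le C\|g\|_{p'}^2\|A\|_p^{2-p}.$$
Where $|x-\bar x|\le A$, both $x-z$ and $\bar x-z$ lie in $[-2A,2A]$, so $\chi_A(x-z)-\chi_A(\bar x-z)=x-\bar x$. Elsewhere the two sides differ by at most $(1+\|\chi'\|_\infty)|x-\bar x|$. □

**Lemma 3.7.** *Let $E=L^p$ with $1<p\le2$, and assume (H1). Then (2.5) is a smoother, and it satisfies (3.2) with*
$$V=5N,\qquad\varepsilon=C\big(h^s+h^{p/2}N^{-1/2}b\big).$$

*Proof.* **Step 1: linear algebra.** Put $w_i=\Psi(X_i)-\Psi(\bar X_i)$. By polarization, $\Gamma_{ik}=\langle w_i,w_k\rangle$, and $\|w_i\|^2\le4h^p$. Let $\kappa=N/(mh^pb)$. Then $K$ is the Gram matrix of the vectors
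$$\Xi_i=\big(\sqrt{\kappa b_j}\,\mathbf 1\{i\in Q\}\,w_i\big)_{j,Q},$$
where $Q$ runs over the cells of level $j$. The two summands in (2.5) act on orthogonal subspaces, so $0\preceq H\preceq\mathrm{Id}$. Moreover, $\operatorname{tr}H\le M_J+\operatorname{tr}K\le5N$.

Define $G\theta=(\mathrm{Id}-\Pi)(\langle\theta,\Xi_i\rangle)_i$. Then
$$\mathrm{Id}-H=(\mathrm{Id}+GG^*)^{-1}(\mathrm{Id}-\Pi),\qquad\|(\mathrm{Id}+GG^*)^{-1}G\|\le1.$$
The vector $(g(\bar X_i))_i$ lies in the range of $\Pi$. Consequently,
$$g(X_i)=g(\bar X_i)+\langle\theta,\Xi_i\rangle+\zeta_i\ \text{ for all }i\quad\Longrightarrow\quad|(\mathrm{Id}-H)g|_2\le\|\theta\|+|\zeta|_2.\tag{3.3}$$

**Step 2: decomposition of the slope.** Let $g\in\mathcal C^s(1)$ and $u_i=X_i-\bar X_i$. Taylor's formula gives
$$|g(X_i)-g(\bar X_i)-g'(\bar X_i)u_i|\le4h^s.$$
Write $z_Q$ for the centre of a cell $Q$ and $Q^-$ for its parent. Put $g_Q=g'(z_Q)$ at level $0$, and $g_Q=g'(z_Q)-g'(z_{Q^-})$ at the other levels. By (2.4), $\|g_Q\|_{p'}\le4h_j^{s-1}$ at level $j$. Summing over the cells of all levels that contain $i$,
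$$g'(\bar X_i)u_i=\sum_{Q\ni i}\int g_Q\,u_i.$$

**Step 3: envelopes.** For a cell $Q$ of level $j$, define the functions
$$\sigma_Q=\Big(\frac1{|Q|}\sum_{i\in Q}|u_i|^p\Big)^{1/p},\qquad A_Q=\max_{i\in Q}|\bar X_i-z_Q|+(N/M_j)^{1/p}\sigma_Q.$$
We have $\|\sigma_Q\|_p\le2h$. Following the chain of centres gives the pointwise bound
$$\max_{i\in Q}|\bar X_i-z_Q|\le\sum_{l=j+1}^J\Big(\sum_{S\subset Q,\ S\text{ of level }l}|z_S-z_{S^-}|^p\Big)^{1/p}.$$
There are at most $M_l$ cells of level $l$. Minkowski's inequality and (2.4) therefore yield
$$\Big(\sum_{Q\text{ of level }j}\|A_Q\|_p^p\Big)^{1/p}\le4U_j.$$

Let $\theta_Q$ be given by Lemma 3.6 for $(g_Q,z_Q,A_Q)$. Since $2-p\le p$, Hölder's inequality gives
$$\sum_{Q\text{ of level }j}\|\theta_Q\|^2\le Ch_j^{2s-2}M_j^{2/p'}U_j^{2-p}=Cb_j^2.$$
Thus $\theta=(\theta_Q/\sqrt{\kappa b_j})_{j,Q}$ satisfies $\langle\theta,\Xi_i\rangle=\sum_{Q\ni i}\langle\theta_Q,w_i\rangle$ and
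$$\|\theta\|^2\le Cb/\kappa=Cm\,h^pb^2/N.$$

**Step 4: the part outside the envelopes.** For $i\in Q$, put $\zeta_{Q,i}=\int g_Qu_i-\langle\theta_Q,w_i\rangle$. By Lemma 3.6 and Hölder's inequality,
$$|\zeta_{Q,i}|\le Ch\,\big\|g_Q\mathbf 1\{|u_i|>A_Q\}\big\|_{p'}.$$
At each $t\in[0,1]$, Markov's inequality shows that $|u_i(t)|>A_Q(t)$ for at most a proportion $M_j/N$ of the indices $i\in Q$. Hence
$$\Big(\frac1{|Q|}\sum_{i\in Q}|\zeta_{Q,i}|^{p'}\Big)^{1/p'}\le Ch\,h_j^{s-1}(M_j/N)^{1/p'}\le Ch^{p/2}N^{-1/2}b_j,$$
where the last step uses $U_j\ge hN^{1/p}$. Since $p'\ge2$, the root mean square obeys the same bound. Summing over the levels and adding the Taylor remainder gives
$$|\zeta|_2\le C\sqrt m\,(h^s+h^{p/2}N^{-1/2}b).$$
The lemma follows from (3.3). □

**Lemma 3.8.** *Let $E=L^p$ with $1<p<\infty$, put $\bar p=\max(p,p')$, and assume (H1) in the fractal case. Some smoother that uses the curves satisfies (3.2) with*
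$$V=2M_J,\qquad\varepsilon=C\sum_{j=0}^Jh_j^s(h/h_j)^{1+q/\bar p}.$$

*Proof.* We use a change of density in the manner of Maurey [18]. Take finitely many $u_i$ with $\|u_i\|_p\le1$, and a number $\Lambda\ge1$. We claim that there are $w_i$ in the unit ball of $L^2$ such that each $g$ with $\|g\|_{p'}\le1$ admits $\theta\in L^2$ with
$$\|\theta\|_2\le\Lambda^{1/2-1/\bar p},\qquad\Big(\operatorname{mean}_i\Big|\int gu_i-\langle\theta,w_i\rangle\Big|^2\Big)^{1/2}\le\Lambda^{-1/\bar p}.$$
Let $\sigma^p=\operatorname{mean}_i|u_i|^p$. All functions below are set to zero where $\sigma=0$.

If $p\le2$, put
$$A=\Lambda^{1/p}\sigma,\qquad w_i=u_i\mathbf 1\{|u_i|\le A\}A^{p/2-1},\qquad\theta=gA^{1-p/2}.$$
Then $w_i^2\le|u_i|^p$ and $\|\theta\|_2\le\|A\|_p^{1-p/2}$. The remainder is bounded as in Step 4 above.

If $p>2$, put
$$O=\{|g|^{p'}\le\Lambda\sigma^p\},\qquad w_i=u_i\sigma^{p/2-1},\qquad\theta=g\mathbf 1_O\,\sigma^{1-p/2}.$$
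Then $\|w_i\|_2\le1$ by Hölder's inequality, and $\theta^2\le\Lambda^{1-2/p}|g|^{p'}$. The mean $p$-th power of the remainder is at most $\int_{O^c}\sigma^p\le1/\Lambda$. This proves the claim.

Let $N=M_J$. In each cell of level $j$, apply the claim to the curves $(X_i-\bar X_i)/(2h)$ with $\Lambda=N/M_j$, and call the resulting vectors $w_i^{(j)}$. Now put $b_j=h_j^s(h/h_j)^{1+q/\bar p}$ and $b=\sum_jb_j$. Use (2.5) with
$$K_{ik}=\frac N{mb}\sum_jb_j\mathbf 1\{z_j(i)=z_j(k)\}\langle w_i^{(j)},w_k^{(j)}\rangle.$$
Then $\operatorname{tr}K\le N$. For the functions $g_Q$ of Step 2, the claim gives $\sum_Q\|\theta_Q\|^2\le CNb_j^2$ at level $j$, and a remainder of root mean square at most $Cb_j$. As $h^s=b_J$, (3.3) applies with $\|\theta\|+|\zeta|_2\le Cb\sqrt m$. □

For general spaces we use the following theorem. A set $\mathcal G\subset[-1,1]^m$ *$u$-shatters* a set $S$ of coordinates if there are levels $(\ell_i)_{i\in S}$ with this property: for every $S^+\subset S$, some $g\in\mathcal G$ has $g_i\ge\ell_i+u$ on $S^+$ and $g_i\le\ell_i$ on $S\setminus S^+$. Mendelson and Vershynin [20, Theorem 1] proved that if no $k$ coordinates are $u$-shattered, where $0<u<1$, then $\mathcal G$ has a $Cu$-net in root mean square with at most $(2/u)^{Ck}$ elements. Here $C$ is absolute.

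**Lemma 3.9.** *Assume (H1) and let $0<h\le1$. For $0\le\tau\le1$, some smoother computed from $\tilde d$ satisfies (3.2) with $V=1/\phi(h)$ and $\varepsilon=4h$.*

*Suppose that $E$ does not split simplices, and let $0<a<1/10$. Then there are $\tau>0$ and $k_2$, depending only on $E$ and $a$, for which some smoother computed from $\tilde d$ satisfies (3.2) with $V=k_2/\phi(h)$ and $\varepsilon=C(ah+h^s)$. The constant $C$ is absolute.*

*Proof.* Form a single level of cells as in Section 2.2, using $\tilde d$ and the threshold $2h$. There are at most $1/\phi(h)$ cells, and each curve is within distance $4h$ of its centre. The projection onto the cell indicators proves the first assertion.

For the second, choose $k$ and $\tau_0\in(0,1]$ for which no configuration as in the Definition exists with gap $a$ and tolerance $\tau_0$. Put $\tau=a\tau_0/9$. In a cell $Q$, give the pair $\{i,l\}$ the colour $e_{il}=\lfloor\tilde d(X_i,X_l)/(\tau h)\rfloor\le8/\tau$. The points $y_i=(X_i-z_Q)/h$ satisfy
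$$\|y_i\|\le4,\qquad e_{il}\tau\le\|y_i-y_l\|\le(e_{il}+9)\tau.\tag{3.4}$$
Let $\mathcal G_Q$ be the set of vectors $(g(y_i))_{i\in Q}$, where $g$ is linear with $\|g\|\le1$ and $(y_i)$ is *any* family in $E$ satisfying (3.4). This set depends only on the colouring.

By Ramsey's theorem, there is $k_1=k_1(k,\tau)$ such that any $k_1$ indices contain $2k$ indices whose pairs all have one colour $e$. Suppose that $\mathcal G_Q$ $10a$-shatters $k_1$ indices. Among the $2k$ indices just found, let $S^+$ consist of the $k$ with the highest levels. We obtain a family $(y_i)$ and a functional that separates its two halves by at least $10a$.

It follows that $(e+9)\tau\ge10a$, so $9a\le e\tau\le8$. After division by $e\tau$, the mutual distances lie in $[1,1+\tau_0]$ and the gap exceeds $a$. This contradicts the choice of $k$ and $\tau_0$.

By the theorem quoted above, applied to $\mathcal G_Q/4$, the set $\mathcal G_Q$ has a $Ca$-net whose size is bounded in terms of $a$ and $k_1$. Fix one net for each colouring. For a given cell size there are finitely many colourings, so this choice is Borel.

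Let $H$ project, in each cell, onto the span of the net and the constant vector. For $g\in\mathcal C^s(1)$,
$$g(X_i)=g(z_Q)+h\,g'(z_Q)y_i+O(h^s),\qquad(g'(z_Q)y_i)_{i\in Q}\in\mathcal G_Q.$$
This proves (3.2). □

### 3.3 Lemmas for the lower bounds

Give $\Omega=\{0,1\}^{\mathbb N}$ its uniform measure. Put $D(\omega,\omega')=2^{-l/q}$ if the two sequences first differ at index $l\ge1$. A ball of radius $u\le1$ then has measure between $u^q$ and $2u^q$.

Fix $k\ge1$ and put $h=2^{-k/q}$. Let $v(\omega)\in\{0,1\}^k$ be the word formed by the first $k$ digits of $\omega$. Sequences with different words are at distance at least $h$. We write $\xi=(\xi_v)$ for a family of signs indexed by these words.

**Lemma 3.10.** *Consider the fractal case. Suppose that there are $C_1\ge1$, $\eta>0$ and, for each $\xi$, maps $T_\xi:\Omega\to E$ and $g_\xi:E\to\mathbb R$ with the following properties.*

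*(a) The distance $\|T_\xi\omega-T_\xi\omega'\|$ does not depend on $\xi$, and lies between $D(\omega,\omega')/C_1$ and $C_1D(\omega,\omega')$. Also $\|T_\xi\omega\|\le C_1$.*

*(b) The quantities $|g_\xi(0)|$, $\sup_E\|g_\xi'\|$ and the $(s-1)$-Hölder constant of $g_\xi'$ are at most $C_1$.*

*(c) $g_\xi(T_\xi\omega)=\eta\,\xi_{v(\omega)}$ for all $\omega$.*

*Then $\mathcal R_n\ge c\min(\eta^2,2^k/n)$, where $c$ depends only on $C_1$. If $T_\xi$ does not depend on $\xi$, the bound holds for all estimators.*

*Proof.* Put $\eta_1=\min\{\eta/(2C_1^3),(2^k/n)^{1/2}\}$. Use model (2.2) with $X=T_\xi\omega/C_1$ and $g(x)=(\eta_1/\eta)g_\xi(C_1x)$. Then $g\in\mathcal C^s(1)$ and $u^q\le\phi_x(u)\le2C_1^{2q}u^q$ for $u\le1$.

Draw $\xi$ uniformly, and reveal $\omega_0,\dots,\omega_n$ and all signs except $\xi_{v(\omega_0)}$. By (a), the distance matrix adds no information. Neither do the curves, if $T_\xi$ does not depend on $\xi$.

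The target is $\eta_1\xi_{v(\omega_0)}$. Only the $m_0$ responses with $v(\omega_i)=v(\omega_0)$ depend on this sign, and the best test for it errs with probability $\Phi(-\eta_1\sqrt{m_0})$. Since $\mathbb Em_0=n2^{-k}$, we have $\eta_1^2m_0\le2$ with probability at least $1/2$. The Bayes quadratic error is therefore at least $\frac12\Phi(-\sqrt2)\,\eta_1^2$. □

**Lemma 3.11.** *In $L^p$, the hypotheses of Lemma 3.10 hold with $C_1$ independent of $k$ in each of the following cases.*

*(i) For $1\le p<\infty$, with $\eta=h^s$.*

*(ii) For $1\le p\le2$, with $\eta=h^{1+q/p'}$, and for $p=\infty$, with $\eta=h$.*

*(iii) For $2<p<\infty$, with $\eta=a_ph$.*

*(iv) For $1<p\le2$, with $\eta\asymp h^{(p+q)/2}$ if $q>2-p$, with $\eta\asymp h/\sqrt k$ if $q=2-p$, and with $\eta\asymp h$ if $q<2-p$.*

*In (i) and (ii), $T_\xi$ does not depend on $\xi$. In (ii)–(iv), $g_\xi$ is linear.*

*Proof.* For $p<\infty$ we work in $\ell_p$-sums of copies of $\mathbb R$ and $L^p$, which embed isometrically in $L^p$. Linear functionals are extended by the Hahn–Banach theorem.

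**(i)** Fix an integer $d_0\ge2q$, and put
$$T\omega=\sum_{l\ge1}\omega_l2^{-l/q}e_{l\bmod d_0}\in\ell_p^{d_0}.$$
If $\omega,\omega'$ first differ at $l$, their images differ by at least $\frac23D(\omega,\omega')$ in coordinate $l\bmod d_0$. Their distance is at most $CD(\omega,\omega')$, so (a) holds.

The images of different words are $2h/3$ apart in the maximum norm. Consider the function on $\mathbb R^{d_0}$ that equals $h^s\xi_v$ within $h/4$ of the image of $v$, and zero elsewhere. Let $g_\xi$ be its convolution with a fixed mollifier scaled to $[-h/8,h/8]^{d_0}$. Then (c) holds. The first and second derivatives are $O(h^{s-1})$ and $O(h^{s-2})$. This gives (b) after extending the $d_0$ coordinate functionals.

**(ii)** Index the unit vectors of $\ell_p$ by finite binary words, and put
$$T\omega=\sum_{l\ge1}2^{-l/q}e_{(\omega_1,\dots,\omega_l)}.\tag{3.5}$$
Its distances are a constant multiple of $D$. The functional $g_\xi=2^{-k/p'}\sum_v\xi_ve_v^*$ has norm one and gives $\eta=h2^{-k/p'}$. For $p=\infty$, use the case $p=1$ inside $C[0,1]$.

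**(iii)** With $T$ from (3.5) and the points (3.1), put
$$T_\xi\omega=T\omega\oplus h\,y_v^{\xi_v},\qquad v=v(\omega).$$
The second summand adds $2^{p-1}h^p$ to $d^p$ when the words differ, and zero otherwise. Thus (a) holds. Take for $g_\xi$ the last coordinate.

**(iv)** We hide the signs in a small displacement across the diagonal of $\ell_p^2$, and then cancel its effect on the distances. Let $q_0=\min\{q,(3-p)/2\}<1$, and put $x_v=\sum_{l\le k}v_l2^{-l/q_0}$. If $v,w$ first differ at $l$, then $|x_v-x_w|\asymp2^{-l/q_0}\le2^{-l/q}$. Set
$$u_v=(x_v+\eta\xi_v,\ x_v-\eta\xi_v)\in\ell_p^2,\qquad P_{vw}=\|u_v-u_w\|_p^p-2|x_v-x_w|^p.$$
For real $z$,
$$1\le\tfrac12\big(|1+z|^p+|1-z|^p\big)\le(1+z^2)^{p/2}\le1+z^2.$$
Therefore $0\le P_{vw}\le8\eta^2|x_v-x_w|^{p-2}$ for $v\ne w$, and
$$\sum_{w\ne v}P_{vw}\le C\eta^2\mathcal E,\qquad\mathcal E=\sum_{l=1}^k2^{k-l}\,2^{l(2-p)/q_0}.$$
Take $\eta^2=ch^p/\mathcal E$, with $c$ so small that these sums are at most $h^p$. Since $(3-p)/2>2-p$, the sum $\mathcal E$ has order $h^{-q}$, $kh^{-q}$ or $h^{p-2}$ in the three cases. This gives the stated values of $\eta$.

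Now introduce one coordinate for each unordered pair of words and one for each word. Define $y_v$ to have the value $(P_{vw}/2)^{1/p}$ at each pair $\{v,w\}$. Choose its value at the coordinate $v$ so that $\|y_v\|_p=h$, and let it vanish elsewhere. The vectors $y_v$ and $y_w$ overlap only at $\{v,w\}$, where they agree. Hence
$$\|y_v-y_w\|_p^p=2h^p-P_{vw}.$$

Put $T_\xi\omega=T\omega\oplus u_v\oplus y_v$, with $T$ from (3.5) and $v=v(\omega)$. For different words, the last two summands add $2|x_v-x_w|^p+2h^p$ to $d^p$. This does not depend on $\xi$ and is at most $CD^p$, so (a) holds. Take for $g_\xi$ half the difference of the two coordinates of $\ell_p^2$. □

**Lemma 3.12.** *Consider the exponential case, let $n\ge3$, and put $h=(\log n)^{-1/\gamma}$. If $E$ splits simplices, then $\mathcal R_n^\tau\ge ch^2$ for every $\tau>0$, with $c$ independent of $\tau$. If the splitting is exact, this also holds for $\tau=0$. If $E=L^p$ with $1<p\le2$, then $\mathcal R_n\ge ch^{2s}$.*

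*Proof.* The uniform law on $n$ points of $\mathcal B$ with diameter at most $h$ satisfies (H1), because $\phi(h)\le1/n$. Index the points by $v\le n$. With probability $(1-1/n)^n\ge1/4$, the index of $X_0$ does not occur in the sample.

Suppose that in model (2.2) the quantile at index $v$ takes one of two values at least $2\eta$ apart, according to a sign $\xi_v$. Suppose also that the observed distances depend only on the indices. For independent uniform signs, the Bayes error is then at least $\eta^2/4$.

For the first assertion, we may assume $\tau\le1$. Take the configuration of the Definition with $k=n$, place index $v$ at $\frac h2(y_v^{\xi_v}-y_1^+)$, and use the separating functional as $g$. Let $\tilde d=h/2$ between any two of the $2n$ possible points, and $\tilde d=d$ elsewhere. This gives $\eta=ah/4$.

For the last assertion, place index $v$ at $hR_v/2$. By Khintchine's inequality in $L^{p'}$ and duality, the map $x\mapsto w(x)=(\int xR_v)_{v\le n}$ is bounded from $L^p$ to $\ell_2^n$, uniformly in $n$. Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$, and put
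$$G_\xi(w)=\zeta(|w|_2^2)\sum_v\xi_vw_v^2,\qquad g(x)=ch^sG_\xi(w(x)/h).$$
The function $G_\xi$ and its first two derivatives are bounded in operator norm, uniformly in $n$ and $\xi$. Thus $g\in\mathcal C^s(1)$ for small $c$, and $g(hR_v/2)=ch^s\xi_v/4$. □

## 4 Application to usual semi-metrics

Spectrometric curves are often compared through $\|x^{(k)}-z^{(k)}\|_p$. Our results apply with $X^{(k)}$ as the covariate, provided (H1)–(H4) hold for that covariate. For $s=2$ in the fractal case, Theorem 3.1 gives the following orders.

| Distance | Small ball exponent | Order of $\mathcal R_n$ |
|---|---|---|
| $p=1$ or $p>2$ | every $q$ | $n^{-2/(2+q)}$ |
| $1<p<2$ | $q<2-p$ | $n^{-2/(2+q)}$ |
| $1<p\le2$ | $2-p<q<p$ | $n^{-(p+q)/(p+2q)}$ |
| $1<p<2$ | $p<q<p'$ | $n^{-2(p'+q)/(2p'+2q+p'q)}$ |
| $1<p\le2$ | $q>p'$ | $n^{-4/(4+q)}$ |

As an example, take the step curves $X=k^{-1}\sum_{l\le k}\mathbf 1_{[0,V_l]}$, where the $V_l$ are independent and uniform on $[0,1]$. Moving each jump by at most $h^p$ moves the curve by at most $h$ in $L^p$. So (H1) holds with $q=kp$. If $1<p\le2$ and $k>1/(p-1)$, the estimator (2.3), (2.5) has error $O(n^{-4/(4+kp)})$ under (H2)–(H4) with $s=2$. The curves do not depend differentiably on their jump times.

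The gain can also be destroyed by an arbitrarily small change of norm. Give the Hilbert space $\ell_2\oplus\ell_2\oplus\mathbb R$ the norm
$$(\|x\|_2^u+\|y\|_2^u+|z|^u)^{1/u},\qquad u>2.$$
It is within a factor $3^{1/2-1/u}$ of the Hilbert norm. If $(2a)^u=2^{u/2}-2$, the points $(e_v,0,a)$ and $(0,e_v,-a)$ are all at mutual distance $\sqrt2$. So this norm splits simplices exactly. In the exponential case, Theorems 3.2 and 3.3 give the order $(\log n)^{-2s/\gamma}$ at $u=2$, and $(\log n)^{-2/\gamma}$ for every $u>2$.

## 5 Conclusions

Under (H1)–(H4), the advantage of local linear estimation over the kernel rate depends on the exact geometry of the distance. In the fractal case, $L^p$ distances allow a better exponent precisely when $1<p\le2$ and $q>2-p$. One explicit smoother then attains the optimal exponent, without estimating the response probability. For $2<p<\infty$, a better exponent is available from the curves but not from their distance matrix.

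These results concern the error averaged over a new curve, uniformly over the class of designs. They do not address pointwise expansions such as those of [5, 21], which are stated under further conditions on the design. Our estimator is tuned with knowledge of $s$ and $\phi$. We have not treated a data-driven choice of these parameters, or the exact logarithmic factors in the three critical cases.
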